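# The Sample Complexity of Density-Ratio Rejection for Every Smooth Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A density-ratio rejector abstains where an idealized distribution, obtained by minimizing a model's risk under a φ-divergence penalty, has little mass relative to the data. Soen et al. (2024) derived this ratio for a general divergence, and gave finite-sample upper bounds for the KL-divergence and for the χ²-divergence under strong regularization. We determine the sample complexity of learning the ratio, up to universal constants, for every differentiable and strictly convex φ, every model, and every test set. The answer is an explicit quotient of two extrema over distributions with two atoms. We evaluate it for all α-divergences and all regularization strengths. In particular, the worst-case error is of order $N^{-1/2}$ for $1\le\alpha\le3$, while for $\alpha>3$ it slows to $N^{-1/(\alpha-1)}$ once the regularization falls below an explicit threshold.

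## 1 Introduction

When mistakes are expensive, a classifier should be able to decline to answer. The optimal policy for doing so thresholds the conditional risk (Chow, 1970). It is usually approximated by thresholding a confidence score (Bartlett and Wegkamp, 2008; Geifman and El-Yaniv, 2017), or by training a rejector with a surrogate loss (Cortes et al., 2016).

Soen et al. (2024) proposed a *distributional* approach. They reweight the data so that a fixed model performs well, penalize the reweighting by a φ-divergence, and reject inputs whose weight is small. Their main theorem (Theorem 3.3 there) expresses the optimal weight through $(\varphi')^{-1}$ and a normalizer that depends on the unknown data distribution. Later work considers joint idealized distributions (Soen, 2025) and deferral to an expert (Soen et al., 2026).

The finite-sample version of that theorem was established in two cases. For a loss bounded by $B$, regularization $\lambda$, $N$ samples and $M$ test points, Soen et al. (2024, Theorems 4.3 and 4.9) bound the error of the empirical ratio, with probability $1-\delta$, by

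$$
e^{3B/\lambda}\sinh(B/\lambda)\sqrt{\tfrac2N\log\tfrac{2M}\delta}\quad(\mathrm{KL}),
\qquad
\tfrac B\lambda\sqrt{\tfrac2N\log\tfrac{2M}\delta}\quad(\chi^2,\ \lambda>2B).
\tag{1}
$$

Their algorithm allows every $\alpha$-divergence with $\alpha\ge1$ and every $\lambda>0$. To our knowledge, no sharp guarantee for the ratio is known in this generality.

We give a finite-sample version of their main theorem for general φ, together with a matching lower bound. The table shows what it yields for $\alpha$-divergences at small accuracy $\varepsilon$. Here $\beta$ is the range of the conditional risk divided by $\lambda$, and $R=(\varphi')^{-1}(\beta)$, with $\varphi'(1)=0$. Constants depend on $\alpha$. The last three rows also fix $\beta$; Theorem 4.3 gives the joint dependence.

| Divergence | Regime | Worst-case samples, divided by $\log(1/\delta)$ |
|---|---|---|
| $\alpha<1$ | $\beta<2/(1-\alpha)$ | $R^{(3-\alpha)/2}(R-1)^2/\varepsilon^2$ |
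| $\alpha<1$ | $\beta\ge2/(1-\alpha)$ | $\infty$ |
| $1\le\alpha\le3$ | every $\beta$ | $R(R-1)^2/\varepsilon^2$ |
| $\alpha>3$ | $\beta<2/(\alpha-1)$ | $\varepsilon^{-2}$ |
| $\alpha>3$ | $\beta=2/(\alpha-1)$ | $\varepsilon^{-\max\{2,(\alpha-1)/2\}}$ |
| $\alpha>3$ | $\beta>2/(\alpha-1)$ | $\varepsilon^{-(\alpha-1)}$ |

Our contributions are:

- An explicit formula for the sample complexity, with universal constants and no logarithmic gap (Theorem 3.3).
- Its evaluation for all $\alpha$-divergences, including a KL bound that strictly improves (1) and has the optimal order (Corollary 4.1, Theorems 4.2 and 4.3).
- A criterion for when a $C^2$ generator admits the rate $N^{-1/2}$ at every regularization strength (Theorem 4.5).
- A modification of KL that reduces the dependence on $\beta$ from $e^{3\beta}$ to $\beta^2$, which is optimal among such modifications (Corollary 4.6).

## 2 Preliminaries

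**Notation.** We write $[z]_+=\max\{z,0\}$, use $\mathbf 1[\cdot]$ for indicators, and denote a point mass by $\delta_s$. For finite measures, $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. For probability measures, $A(P,P')=\int\sqrt{dP\,dP'}=1-H^2(P,P')/2$ is the Hellinger affinity. The symbols $\lesssim$ and $\asymp$ hide constants, whose dependence is stated where they are used.

**Rejection via Idealized Distributions.** Fix a model $h$, a loss $\ell$, and the conditional risk $L'(x)=\mathbb E[\ell(\mathsf Y,h(x))\mid\mathsf X=x]$. Given an input distribution $P$ on $\mathcal X$ and $\lambda>0$, the idealized density ratio solves

$$
\min_{\rho\ge0}\ \mathbb E_P\big[\rho L'+\lambda\varphi(\rho)\big]\quad\text{subject to}\quad\mathbb E_P[\rho]=1.
\tag{2}
$$

The rejector is $r_\tau(x)=\mathbf 1[\rho(x)\le\tau]$, for $\tau\in(0,1]$. As in the proofs of (1), the function $L'$ is available and $P$ is observed through $N$ independent samples.

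Throughout, φ is lower semicontinuous and convex on $[0,\infty)$, and differentiable and strictly convex on $(0,\infty)$. This is the class for which $(\varphi')^{-1}$ is defined. We normalize $\varphi(1)=\varphi'(1)=0$, which does not change (2). Let

$$
g=(\varphi')^{-1},\qquad\text{extended by } g(u)=0\text{ for }u\le\varphi'(0+).
$$

On $(-\infty,\varphi'(\infty))$, this function is continuous and nondecreasing. It is strictly increasing where it is positive, and $g(0)=1$.

Define the *score* $S(x)=(L'(x)-\inf L')/\lambda$. Let $\Sigma$ be the closure of $S(\mathcal X)$, and assume $0<\beta=\max\Sigma<\infty$. If $|\ell|\le B$, then $\beta\le2B/\lambda$. Unless stated otherwise, we assume $\beta<\varphi'(\infty)$; Proposition 4.4 treats the other case. Put

$$
R=g(\beta),\qquad\rho_b(s)=g(b-s)\quad(b,s\in[0,\beta]).
$$

We also write $P$ for the law of the score on $\Sigma$.

**Proposition 2.1 (Optimal density ratio).** *Each $P$ has a unique normalizer $b(P)\in[0,\beta]$ with $\mathbb E_P[\rho_{b(P)}]=1$. The function $\rho=\rho_{b(P)}\circ S$ solves (2), uniquely up to $P$-null sets. Moreover, $b(P)-b$ has the sign of $1-\mathbb E_P[\rho_b]$ for every $b\in[0,\beta]$.*

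This is the known solution of Soen et al. (2024, Theorem 3.3), with the positivity multiplier eliminated. See also Ben-Tal and Teboulle (2007) and Daunas et al. (2026). It gives $r_\tau=\mathbf 1[S\ge b(P)-\varphi'(\tau)]$, which has the form of Chow's rule. The *plug-in* ratio is $\hat\rho=\rho_{b(\hat P_N)}\circ S$, where $\hat P_N$ is the empirical distribution.

**Normalizers and Risk Measures.** For KL, the normalizer determines a partition function. Estimating one to relative accuracy is studied by Chatterjee and Diaconis (2018), and characterized by Block and Shetty (2026). For other divergences, the normalizer does not act multiplicatively. Up to sign, it is a shortfall risk (Föllmer and Schied, 2002), or the optimizer in an optimized certainty equivalent. Sample-average bounds for such quantities, under regularity assumptions on the utility, appear in Prashanth and Bhat (2019) and Ghosh et al. (2024). Duchi and Namkoong (2021) and Li (2026) give upper and lower bounds for the *value* of a distributionally robust problem. Our target is the optimizing density ratio.

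**Two-Point Methods.** Donoho and Liu (1991) related minimax estimation to the Hellinger modulus of continuity; see also Polyanskiy and Wu (2019). Juditsky and Nemirovski (2018) obtain near-optimal estimators for a class of nonlinear functionals which, on a finite domain, includes $b(P)$. It is therefore expected that a Hellinger modulus governs our problem. That modulus is an optimization over pairs of arbitrary distributions. Our main task is to compute it for every φ, and then to attain it without loss in the accuracy or logarithmic factors.

## 3 The Sample Complexity of Idealized Density Ratios

Fix φ, $\lambda$, the model, and a nonempty test set $\mathcal T\subseteq\mathcal X$, which may be infinite.

**Definition 3.1.** The *sample complexity* $N^\star(\varepsilon,\delta)$ is the least $N$ for which some estimator $\tilde\rho$ satisfies, for every input distribution $P$,

$$
\Pr\Big(\sup_{x\in\mathcal T}|\tilde\rho(x)-\rho(x)|>\varepsilon\Big)\le\delta.
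$$

Accuracy $\varepsilon$ controls all thresholds at once: on $\mathcal T$, it gives $r_{\tau-\varepsilon}\le\mathbf 1[\tilde\rho\le\tau]\le r_{\tau+\varepsilon}$. The distance between two candidate ratios is

$$
d(b,b')=\sup_{x\in\mathcal T}\big|\rho_b(S(x))-\rho_{b'}(S(x))\big|.
$$

It is continuous, and it does not decrease when the interval $[b,b']$ is enlarged.

For $0<b'<\beta$, let $\mathcal B(b')$ be the set of laws on $\Sigma$ that have at most two atoms and normalizer $b'$. It consists of $\delta_{b'}$, if $b'\in\Sigma$, and the laws

$$
\nu_{s,s'}=\frac{(1-\rho_{b'}(s'))\,\delta_s+(\rho_{b'}(s)-1)\,\delta_{s'}}{\rho_{b'}(s)-\rho_{b'}(s')},\qquad s<b'<s',\quad s,s'\in\Sigma.
$$

**Definition 3.2.** For $0<b<b'<\beta$, put $Y=1-\rho_b$ and

$$
K=\sup_{s<b,\ s'>b'}\frac{-Y(s)Y(s')}{\mathbb E_{\nu_{s,s'}}[Y]},\qquad
\mu=\inf_{\nu\in\mathcal B(b')}\mathbb E_\nu\big[\min\{Y,2K\}\big],\qquad
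n(b,b')=\frac K\mu,
$$

where $s,s'$ range over $\Sigma$. The *complexity index* is

$$
\mathcal N(\varepsilon)=\sup\{n(b,b'):0<b<b'<\beta,\ d(b,b')>\varepsilon\},
$$

with $\sup\emptyset=0$.

The mean $\mathbb E_\nu[Y]$ is the mass lost by using the wrong normalizer $b$. We call it the *drift*. The product $-Y(s)Y(s')$ is the variance of $\rho_b$ under the law on $\{s,s'\}$ with normalizer $b$. Thus $K$ is the largest ratio of variance to drift, and $\mu$ is the smallest truncated drift. Both are positive and finite, and $\mathcal N(\varepsilon)$ is finite (Appendix B).

**Theorem 3.3 (Main theorem).** *There is a universal constant $C$ such that the following hold for all $\varepsilon>0$ and $0<\delta<1/4$.*

*(i) For every $P$ and $N\ge1$, the plug-in ratio satisfies*

$$
\Pr\Big(\sup_{x\in\mathcal T}|\hat\rho(x)-\rho(x)|>\varepsilon\Big)\le2\exp\Big(-\frac N{8\mathcal N(\varepsilon)}\Big),
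$$

*where the right side is read as zero if $\mathcal N(\varepsilon)=0$.*

*(ii) The sample complexity satisfies*

$$
\big(\mathcal N(2\varepsilon)-1\big)\log\frac1{4\delta}\ \le\ N^\star(\varepsilon,\delta)\ \le\ C\,\mathcal N(2\varepsilon)\log\frac4\delta.
$$

*For finite $\mathcal T$, the lower bound also holds when $P$ is required to contain $\mathcal T$ in its support.*

Hence $N^\star(\varepsilon,\delta)\asymp\mathcal N(2\varepsilon)\log(1/\delta)$ whenever $\mathcal N(2\varepsilon)\ge2$ and $\delta\le1/8$. The constants do not depend on φ, $\lambda$, the model, or the test set. The plug-in ratio attains this sample size at accuracy $2\varepsilon$. A separate estimator removes the factor of two, which matters when $\mathcal N$ grows rapidly.

The central step identifies the quotient $K/\mu$ with the cost of testing between two normalizers.

**Lemma 3.4.** *For $0<b<b'<\beta$, let*

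$$
\Gamma(b,b')=\inf\{1-A(P,P')^2:\ b(P)\le b,\ b(P')\ge b'\},
$$

*where $P,P'$ are laws on $\Sigma$. Then*

$$
\frac1{8n(b,b')}\le\Gamma(b,b')\le\frac1{n(b,b')}.
$$

*This remains true if the infimum is restricted to laws with at most four atoms.*

The two extrema in Definition 3.2 need not occur at the same law. The proof mixes a law of small drift with a law of large variance-to-drift ratio, and shows that both effects can be realized together.

## 4 Learning Idealized Distributions

We now consider the worst case over models whose scores have range at most $\beta$. This is the case $\mathcal X=\mathcal T=[0,\beta]$ with $S(x)=x$, since an estimator for this case can be applied to the scores of any other model. It arises in binary classification from a constant classifier, the zero-one loss scaled by $\lambda\beta$, and conditional error probability $x/\beta$. We denote its index and sample complexity by $\mathcal N_\beta$ and $N^\star_\beta$.

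### 4.1 KL-Divergence

Here $g(u)=e^u$ and $R=e^\beta$. In this case a direct argument gives a small explicit constant.

**Corollary 4.1.** *For KL, with probability at least $1-\delta$,*

$$
\sup_{x\in\mathcal X}|\hat\rho(x)-\rho(x)|\le e^\beta\sinh(\beta/2)\sqrt{\tfrac2N\log\tfrac2\delta}.
$$

*There is a universal $c>0$ such that, for $\varepsilon\le c(e^\beta-1)$ and $\delta\le1/8$,*

$$
N^\star_\beta(\varepsilon,\delta)\asymp e^{2\beta}\sinh^2(\beta/2)\,\varepsilon^{-2}\log(1/\delta).
$$

Taking $\beta=2B/\lambda$ improves the KL bound in (1) by the factor $e^{B/\lambda}$, and the resulting dependence on $\beta$ is optimal. The bound also has no dependence on $M$. That part is elementary, since all test points share one normalizer.

### 4.2 Alpha-Divergences

In the parametrization of Soen et al. (2024), normalized as above, the generator for $\alpha\ne1$ satisfies

$$
\varphi_\alpha'(z)=q(z^{1/q}-1),\qquad g(u)=[1+u/q]_+^{\,q},\qquad q=\frac2{\alpha-1}.
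$$

For $\alpha<1$, the formula for $g$ applies when $u<|q|=\varphi'_\alpha(\infty)$. The case $\alpha=1$ is KL. In this subsection, constants depend only on $\alpha$.

**Theorem 4.2.** *Let $\alpha\le3$ and $\beta<\varphi_\alpha'(\infty)$. For $0<\varepsilon\le(R-1)/8$,*

$$
\mathcal N_\beta(\varepsilon)\asymp R^{\max\{1,(3-\alpha)/2\}}\,\frac{(R-1)^2}{\varepsilon^2}.
$$

For χ², which is $\alpha=3$, this is $(1+\beta)\beta^2/\varepsilon^2$. The χ² bound in (1) concerns $\beta<1$. For weaker regularization, the dependence on $\beta$ is necessarily cubic.

When $\alpha>3$, the function $g$ has infinite slope at the point where it reaches zero. The rate depends on whether the scores can reach that point.

**Theorem 4.3.** *Let $\alpha>3$, so that $0<q<1$. There is $c_\alpha>0$ such that, for every $\beta>0$ and $0<\varepsilon\le c_\alpha\min\{\beta,1\}$,*

$$
\mathcal N_\beta(\varepsilon)\asymp
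\frac{\min\{\beta,1\}^2}{\varepsilon^2}\Big(1+\big([q-\beta]_++\varepsilon^{1/q}\big)^{2q-1}\Big)
+\frac{[\beta-q]_+\,\beta^{1+q}}{\varepsilon^{2/q}}.
$$

Both formulas change by only a constant factor when $\varepsilon$ is doubled. After the upper limits on $\varepsilon$ are reduced by a constant factor, they also give $\mathcal N_\beta(2\varepsilon)\ge2$. Theorem 3.3 then shows that they equal $N_\beta^\star/\log(1/\delta)$ up to constants for $\delta\le1/8$, and that the plug-in ratio is optimal.

For fixed $\beta>q$, no estimator has worst-case error of smaller order than $N^{-1/(\alpha-1)}$. At the critical value $\beta=q$, there is a second transition: the rate $N^{-1/2}$ holds exactly when $\alpha\le5$.

The remaining row of the table is a general obstruction. Li (2026) proves a related obstruction for the robust value, also using a rare atom.

**Proposition 4.4.** *For any φ, if $\beta\ge\varphi'(\infty)$, then $N_\beta^\star(\varepsilon,\delta)=\infty$ for all $\varepsilon>0$ and $\delta<1/2$.*

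### 4.3 Choosing a Divergence

Define the inverse modulus of continuity of $g$ by

$$
\omega_\beta(\varepsilon)=\inf\{u'-u:\ -\beta\le u<u'\le\beta,\ g(u')-g(u)>\varepsilon\}.
$$

**Theorem 4.5.** *Let $\beta<\varphi'(\infty)$.*

*(i) If $\omega_{\beta/3}(\varepsilon)\le\beta/6$, then $\mathcal N_\beta(\varepsilon)\gtrsim\beta^2/\omega_{\beta/3}(\varepsilon)^2$, with a universal constant.*

*(ii) If $\varphi'$ is locally Lipschitz on $(0,\infty)$, then $\mathcal N_\beta(\varepsilon)\le C_{\varphi,\beta}/\omega_\beta(\varepsilon)^2$.*

*Consequently, for φ as in (ii) and fixed $\delta<1/4$, we have $N_\beta^\star(\varepsilon,\delta)=O(\varepsilon^{-2})$ for every $\beta>0$ if and only if $\varphi'(\infty)=\infty$ and $g$ is locally Lipschitz on $\mathbb R$.*

Thresholds $\tau\le1$ enter the rejector only through $\varphi'$ on $(0,1]$. Every generator that agrees with KL there produces rejectors of the form $\mathbf 1[S\ge b-\log\tau]$. Changing the generator on $(1,\infty)$ changes the normalizer and the ratio being learned, and it can greatly reduce the cost of learning them.

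**Corollary 4.6.** *Let $\beta\ge1$ and $\varepsilon\le1/12$. Every φ that agrees with KL on $[0,1]$ and has $\varphi'(\infty)>\beta$ satisfies $\mathcal N_\beta(\varepsilon)\gtrsim\beta^2/\varepsilon^2$, with a universal constant. The generator*

$$
\varphi(z)=\begin{cases}z\log z-z+1,&z\le1,\\ \beta(z-1)^2/2,&z>1\end{cases}
$$

*satisfies $\mathcal N_\beta(\varepsilon)\le32\beta^2/\varepsilon^2$.*

## 5 Limitations and Conclusions

We have determined how many samples are needed to learn an idealized density ratio, for the class of divergences to which the formula of Soen et al. (2024) applies. Like the bounds (1), our results treat the conditional risk as known and bounded, so they do not include calibration error. They exclude generators such as total variation, for which the ratio need not be unique. They measure the uniform error of the ratio, and a rejector at one fixed threshold may be easier to learn. We have not optimized the constant $C$ in Theorem 3.3. A sharp theory in which the conditional risk is also learned from labels remains open.

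## References

- Anderson, T. W. (1969). Confidence limits for the expected value of an arbitrary bounded random variable with a continuous distribution function. *Bull. Int. Stat. Inst.* 43.
- Bartlett, P. L., and Wegkamp, M. H. (2008). Classification with a reject option using a hinge loss. *JMLR* 9.
- Ben-Tal, A., and Teboulle, M. (2007). An old-new concept of convex risk measures: the optimized certainty equivalent. *Math. Finance* 17.
- Block, A., and Shetty, A. (2026). Partition function estimation under bounded f-divergence. arXiv:2602.23535.
- Chatterjee, S., and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.
- Chow, C. K. (1970). On optimum recognition error and reject tradeoff. *IEEE Trans. Inf. Theory* 16.
- Cortes, C., DeSalvo, G., and Mohri, M. (2016). Learning with rejection. *ALT*.
- Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.
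- Daunas, F., Esnaola, I., Perlaza, S. M., and Poor, H. V. (2026). Empirical risk minimization with f-divergence regularization. arXiv:2601.13191.
- Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Duchi, J. C., and Namkoong, H. (2021). Learning models with uniform performance via distributionally robust optimization. *Ann. Statist.* 49.
- Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35.
- Föllmer, H., and Schied, A. (2002). Convex measures of risk and trading constraints. *Finance Stoch.* 6.
- Geifman, Y., and El-Yaniv, R. (2017). Selective classification for deep neural networks. *NeurIPS*.
- Ghosh, A., Prashanth, L. A., and Jagannathan, K. (2024). Concentration bounds for optimized certainty equivalent risk estimation. arXiv:2405.20933.
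- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- Juditsky, A., and Nemirovski, A. (2018). Near-optimal recovery of linear and N-convex functions on unions of convex sets. arXiv:1804.00355.
- Kuchibhotla, A. K., Balakrishnan, S., and Wasserman, L. (2021). The HulC: confidence regions from convex hulls. arXiv:2105.14577.
- Li, Y. (2026). Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855.
- Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Prashanth, L. A., and Bhat, S. P. (2019). A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709.
- Soen, A. (2025). A connection between learning to reject and Bhattacharyya divergences. arXiv:2505.05273.
- Soen, A., Husain, H., Schulz, P., and Nguyen, V. (2024). Rejection via learning density ratios. arXiv:2405.18686.
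- Soen, A., Thobaben, R., Jaldén, J., and Nock, R. (2026). Density-ratio losses for post-hoc learning to defer. arXiv:2605.19557.

# Supplementary Material

## A Proof of Proposition 2.1

The map $b\mapsto\mathbb E_P[\rho_b]$ is continuous and nondecreasing, and it is strictly increasing where it is positive. It is at most one at $b=0$ and at least one at $b=\beta$. This gives the unique root and the sign statement.

For each $s$, the unique minimizer of $z\mapsto(s-b)z+\varphi(z)$ on $[0,\infty)$ is $g(b-s)$. Take $b=b(P)$ and integrate. The term $-b\,\mathbb E_P[\rho]$ is constant on the feasible set of (2), so this proves optimality and uniqueness. ∎

The sign statement also shows that $b(P)$ is continuous under weak convergence of laws on $[0,\beta]$.

## B Proof of Lemma 3.4

Fix $0<b<b'<\beta$, and write $t=b'-b$ and $\mathcal B=\mathcal B(b')$. For $s<b$ and $s'>b'$ in $\Sigma$, define

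$$
F=\rho_b(s)-1,\quad F'=\rho_{b'}(s)-1,\quad a=1-\rho_b(s'),\quad a'=1-\rho_{b'}(s').
$$

Then $0<F<F'$ and $0<a'\le a\le1$. Put

$$
W=aF'-a'F=a(F'-F)+F(a-a')>0,
$$

so that $\mathbb E_{\nu_{s,s'}}[Y]=W/(F'+a')$. Let $F_0,a_0$ be the values of $F,a$ at $(s,s')=(0,\beta)$. The function $Y$ is nondecreasing and takes values in $[-F_0,a_0]$.

**Step 1: finiteness.** Let $D=\inf_{\nu\in\mathcal B}\mathbb E_\nu[Y]$. For $\nu\in\mathcal B$, we have $\mathbb E_\nu[Y]=\mathbb E_\nu[\rho_{b'}-\rho_b]$. Since $\rho_{b'}\le R$ has mean one, $\nu(\rho_{b'}\ge1/2)\ge1/(2R)$. Therefore

$$
D\ge\frac1{2R}\min_{\varphi'(1/2)\le u\le\beta}\{g(u)-g(u-t)\}>0.
\tag{3}
$$

The quotient defining $K$ is $aF(F'+a')/W$, which exceeds $F$. Hence

$$
F_0<K\le a_0F_0/D.
\tag{4}
$$

**Step 2: laws with two atoms.** For $\kappa>F_0$ and $\nu=\nu_{s,s'}$, direct expansion gives

$$
\mathbb E_\nu\Big[\frac Y{\kappa+Y}\Big]=\frac{\kappa\,\mathbb E_\nu[Y]+Y(s)Y(s')}{(\kappa+Y(s))(\kappa+Y(s'))}.
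\tag{5}
$$

Put $z=Y/K>-1$. We claim that

$$
\mathbb E_\nu[z/(1+z)]\ge0\qquad(\nu\in\mathcal B).
\tag{6}
$$

If $\nu$ has an atom below $b$, this follows from (5) and the definition of $K$. Otherwise $z\ge0$ on the support of $\nu$.

Pointwise, $\min\{z,2\}-z/(1+z)\ge\mathbf 1[z>2]$. Thus (6) gives

$$
\nu(z>2)\le\mathbb E_\nu[\min\{z,2\}].
\tag{7}
$$

Also $z\le\min\{z,2\}+(a_0/K)\mathbf 1[z>2]$. Taking expectations and using (7) yields $\mu/K\ge D/(K+a_0)>0$. With (4), we obtain

$$
n(b,b')\le\frac{a_0(F_0+D)}{D^2}\le\frac R{D^2}.
\tag{8}
$$

The condition $d(b,b')>\varepsilon$ bounds $t$ away from zero, by uniform continuity of $g$ on $[-\beta,\beta]$. So (3) and (8) show that $\mathcal N(\varepsilon)<\infty$. Finally, $n(b,b')\ge1/2$ because $\mu\le2K$.

**Step 3: from two atoms to all laws.** Let $\psi$ be bounded and nondecreasing on $\Sigma$, with $\mathbb E_\nu[\psi]\ge m$ for all $\nu\in\mathcal B$. We show that $\mathbb E_{P'}[\psi]\ge m$ whenever $b(P')\ge b'$.

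Put $w=\rho_{b'}-1$. For $s<b'<s'$, the hypothesis at $\nu_{s,s'}$ says that

$$
\frac{\psi(s)-m}{w(s)}\ge\frac{\psi(s')-m}{w(s')}.
$$

Let $\xi$ be the supremum of the right side over $s'>b'$. By monotonicity, $\psi(s')\ge\mathbb E_{\nu_{0,s'}}[\psi]\ge m$. Since $w(s')<0$, this gives $\xi\le0$. The display now gives $\psi-m\ge\xi w$ on both sides of $b'$. If $b'\in\Sigma$, the same inequality holds at $b'$, because $\delta_{b'}\in\mathcal B$. The claim follows from $\mathbb E_{P'}[w]\le0$.

**Step 4: the lower bound on $\Gamma$.** For all $z>-1$,

$$
\frac z{2+z}\ge\frac18\min\{z,2\}+\frac38\cdot\frac z{1+z}.
$$

For $z\le2$, the difference between the two sides is $z^2(2-z)/(8(1+z)(2+z))$. For $z\ge2$, the difference is increasing.

By (6), $\mathbb E_\nu[z/(2+z)]\ge\mu/(8K)$ for all $\nu\in\mathcal B$. Step 3 extends this to every $P'$ with $b(P')\ge b'$. If $b(P)\le b$, then $\mathbb E_P[z]\le0$. By the Cauchy–Schwarz inequality,

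$$
A(P,P')^2\le\mathbb E_P\Big[1+\frac z2\Big]\,\mathbb E_{P'}\Big[\frac1{1+z/2}\Big]
\le1-\mathbb E_{P'}\Big[\frac z{2+z}\Big]\le1-\frac\mu{8K}.
$$

**Step 5: the upper bound on $\Gamma$.** Fix $\kappa\in(F_0,K)$ and $\nu_1\in\mathcal B$, and put $\mu_1=\mathbb E_{\nu_1}[\min\{Y,2K\}]$. It suffices to construct an admissible pair with $1-A^2\le\mu_1/\kappa$, and then let $\kappa\uparrow K$ and $\mu_1\to\mu$. We may assume $\mu_1<\kappa$, since otherwise $(\delta_0,\delta_\beta)$ works.

Let $\sigma_1$ be the restriction of $\nu_1$ to $\{Y\le2K\}$, and let $p=\nu_1(Y>2K)$. By (7), $p\le\mu_1/K<1$. Moreover,

$$
H^2(\sigma_1,\nu_1)=p,\qquad\int Y\,d\sigma_1=\mu_1-2Kp.
$$

Since $\kappa<K$, identity (5) supplies $\nu_2\in\mathcal B$ with $\mathbb E_{\nu_2}[y/(1+y)]<0$, where $y=Y/\kappa$. Define $d\sigma_2=(1+y)^{-2}d\nu_2$. Then

$$
\Delta:=H^2(\sigma_2,\nu_2)=\mathbb E_{\nu_2}\Big[\frac{y^2}{(1+y)^2}\Big]>0,\qquad
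\int y\,d\sigma_2=\mathbb E_{\nu_2}\Big[\frac y{1+y}\Big]-\Delta<-\Delta.
$$

Set $\theta=[\mu_1-2Kp]_+/(\kappa\Delta)$, $\sigma=\sigma_1+\theta\sigma_2$, and $\nu=\nu_1+\theta\nu_2$. Then $\sigma\ne0$ and $\int Y\,d\sigma\le0$. Because $H^2$ is jointly convex and homogeneous of degree one,

$$
H^2(\sigma,\nu)\le p+[\mu_1-2Kp]_+/\kappa\le\mu_1/\kappa.
$$

Write $|\sigma|,|\nu|$ for the total masses, and let $P=\sigma/|\sigma|$ and $P'=\nu/|\nu|$. These laws have at most four atoms, with $b(P)\le b$ and $b(P')=b'$. Writing $A=A(P,P')$ and using $|\nu|\ge1$,

$$
H^2(\sigma,\nu)=|\sigma|+|\nu|-2A\sqrt{|\sigma||\nu|}\ge|\nu|(1-A^2)\ge1-A^2.
$$

This completes the proof. ∎

We record one consequence for later use. The laws on $\{s,s'\}$ with normalizers $b$ and $b'$ give $s$ the masses $a/(a+F)$ and $a'/(a'+F')$. For this pair,

$$
1-A^2=\frac{(\sqrt{aF'}-\sqrt{a'F})^2}{(a+F)(a'+F')}\le\frac{W^2}{aF'(a+F)(a'+F')}.
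$$

Lemma 3.4 therefore gives, for any $s<b$ and $s'>b'$ in $\Sigma$,

$$
n(b,b')\ge\frac{aF'(a+F)(a'+F')}{8W^2}.
\tag{9}
$$

## C Proof of Theorem 3.3

By continuity of $d$, two normalizers at distance greater than $\varepsilon$ enclose an interior pair at distance greater than $\varepsilon$. Lemma 3.4 thus gives

$$
d(b(P),b(P'))>\varepsilon\quad\Longrightarrow\quad1-A(P,P')^2\ge\frac1{8\mathcal N(\varepsilon)}.
\tag{10}
$$

If $\mathcal N(\varepsilon)=0$, then $d(0,\beta)\le\varepsilon$.

We use the following conditioning argument of Csiszár (1984).

**Lemma C.1.** *Let $S_1,\dots,S_N$ be independent with law $P$, and let $f$ be bounded and measurable. Suppose that $E=\{\sum_if(S_i)<0\}$ has positive probability. The conditional law $\tilde P$ of $S_1$ given $E$ satisfies $\mathbb E_{\tilde P}[f]<0$ and $\Pr(E)\le A(\tilde P,P)^{2N}$.*

*Proof.* All coordinates have conditional law $\tilde P$, which gives the first claim. Superadditivity of relative entropy with respect to a product measure, followed by Jensen's inequality, gives

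$$
-\log\Pr(E)=\mathrm{KL}\big(P^N(\cdot\mid E)\,\|\,P^N\big)\ge N\,\mathrm{KL}(\tilde P\|P)\ge-2N\log A(\tilde P,P).\qquad∎
$$

**Part (i).** Let $b=b(P)$, and let $b_+$ be the largest $b'\in[b,\beta]$ with $d(b,b')\le\varepsilon$. The event $b(\hat P_N)>b_+$ is the event $\sum_i(\rho_{b_+}(S_i)-1)<0$. If it has positive probability, the law from Lemma C.1 has $b(\tilde P)>b_+$. By (10), the probability is at most $\exp(-N/(8\mathcal N(\varepsilon)))$. The lower tail is handled in the same way.

**Part (ii), lower bound.** We may assume $\mathcal N(2\varepsilon)>1$. Fix $1<n'<\mathcal N(2\varepsilon)$. Lemma 3.4 gives finitely supported laws $P,P'$ on $\Sigma$ with

$$
d(b(P),b(P'))>2\varepsilon,\qquad A(P,P')^2>1-1/n'.
$$

Move each atom slightly into $S(\mathcal X)$ and choose one preimage for it, using the same choices for both laws. For finite $\mathcal T$, we may also mix both laws with a small amount of the uniform law on $\mathcal T$. These operations do not decrease the affinity. By continuity of the normalizer, they preserve the strict separation.

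No function is within $\varepsilon$ of both ratios on $\mathcal T$. Hence an estimator with failure probability at most $\delta$ must satisfy Le Cam's inequality,

$$
2\delta\ge\int\min\{dP^N,dP'^N\}\ge\tfrac12A(P,P')^{2N}\ge\tfrac12(1-1/n')^N.
$$

Since $-\log(1-1/n')\le1/(n'-1)$, we get $N\ge(n'-1)\log(1/(4\delta))$. Let $n'\uparrow\mathcal N(2\varepsilon)$.

**Part (ii), upper bound.** Write $\mathcal N=\mathcal N(2\varepsilon)$. If $\mathcal N=0$, output $(\rho_0+\rho_\beta)/2$. Otherwise $\mathcal N\ge1/2$.

We construct an interval for the normalizer from independent batches. The use of batches follows the idea of Kuchibhotla et al. (2021). Adding an endpoint of the range to the sample is a familiar device for bounded means (Anderson, 1969). Coverage comes from the following result.

> **Feige (2006, Theorem 1).** If $Z_1,\dots,Z_m$ are independent and nonnegative with mean one, then $\Pr(\sum_iZ_i<m+1)\ge1/13$.

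Take $k=\lceil1352\log(4/\delta)\rceil$ batches, each of size $m=\lceil192\mathcal N\rceil$. For a batch with empirical law $\hat P_m$, compute

$$
U=b\Big(\frac{m\hat P_m+\delta_\beta}{m+1}\Big),\qquad V=b\Big(\frac{m\hat P_m+\delta_0}{m+1}\Big).
$$

Let $U^\star$ be the $\lceil k/26\rceil$-th largest value of $U$, and let $V^\star$ be the $\lceil k/26\rceil$-th smallest value of $V$. Output $(\rho_{U^\star}+\rho_{V^\star})/2$, evaluated at the score. The total sample size is $mk\le C\mathcal N\log(4/\delta)$.

*Coverage.* Let $b=b(P)$ and $f=\rho_b-1$. If $b=\beta$, then $P=\delta_\beta$ and $U=b$. Otherwise $f(\beta)<0$, and the variables $Z_i=1-f(S_i)/f(\beta)$ are nonnegative with mean one. The event $\sum_iZ_i<m+1$ equals $\sum_if(S_i)+f(\beta)<0$, which is the event $U>b$. Thus $\Pr(U\ge b)\ge1/13$. Using $f(0)$ in place of $f(\beta)$ gives $\Pr(V\le b)\ge1/13$.

*Width.* Put $\zeta=1/(32\mathcal N)$. Let $b_-$ and $b_+$ be the infimum and supremum of $b(P')$ over laws with $H^2(P',P)<\zeta$. Any two of these laws satisfy $1-A^2\le H^2<4\zeta=1/(8\mathcal N)$. By (10) and continuity, $d(b_-,b_+)\le2\varepsilon$.

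The event $U>b_+$ has the form required by Lemma C.1. If it has positive probability, its conditional law $\tilde P$ satisfies $b((m\tilde P+\delta_\beta)/(m+1))>b_+$. The definition of $b_+$ and convexity of $H^2$ give

$$
\zeta\le H^2(\tilde P,P)+\frac2{m+1}.
$$

Therefore

$$
\Pr(U>b_+)\le e^{-mH^2(\tilde P,P)}\le e^{2-m\zeta}\le e^{-4}<1/52.
$$

Likewise, $\Pr(V<b_-)<1/52$.

*Combining the batches.* By Hoeffding's inequality, each of the four events $U^\star<b$, $U^\star>b_+$, $V^\star>b$ and $V^\star<b_-$ has probability at most $\exp(-2k/52^2)\le\delta/4$. Outside these events,

$$
b_-\le V^\star\le b\le U^\star\le b_+.
$$

Then $\rho_b$ lies pointwise between $\rho_{V^\star}$ and $\rho_{U^\star}$, which differ by at most $2\varepsilon$ on $\mathcal T$. Their average has error at most $\varepsilon$. ∎

## D Proof of Corollary 4.1

Let $Z=\mathbb E_P[e^{-S}]$, and let $\hat Z$ be its empirical counterpart. The uniform error is at most $|1/\hat Z-1/Z|$.

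For $z\in[e^{-\beta},1]$, Theorem 1 of Hoeffding (1963) bounds the probability that $\hat Z$ deviates from $Z$ beyond $z$ by $e^{-NI}$. Here $I$ is the binary relative entropy of $z$ with respect to $Z$, after rescaling $[e^{-\beta},1]$ to $[0,1]$. Differentiating it in its second argument gives

$$
I=\int_{\min\{z,Z\}}^{\max\{z,Z\}}\frac{|v-z|}{(1-v)(v-e^{-\beta})}\,dv.
$$

We have $(1-v)(v-e^{-\beta})\le v^2\sinh^2(\beta/2)$. Substitute $y=1/v$, and use $|v-z|=vz\,|y-1/z|\ge e^{-2\beta}|y-1/z|$. This gives

$$
I\ge\frac{(1/z-1/Z)^2}{2e^{2\beta}\sinh^2(\beta/2)}.
$$

Apply this with $1/z=1/Z\pm\varepsilon$. A tail whose endpoint lies outside the range is empty. Summing the two tails proves the first claim.

The second claim follows from Theorems 3.3 and 4.2, because $e^{2\beta}\sinh^2(\beta/2)=R(R-1)^2/4$. ∎

## E Proof of Theorem 4.2

We use the notation of Appendix B with $(s,s')=(0,\beta)$. For $\alpha\le3$, the function $g$ is convex and $g'(0)=1$. Consequently,

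$$
d(b,b')=F'-F,\qquad R\ge1+\beta,\qquad a\le\min\{\beta,1\}\le2(R-1)/R.
\tag{11}
$$

Both lower bounds below use the pair defined by

$$
F=(R-1)/4,\qquad F'=F+2\varepsilon\le(R-1)/2.
$$

It has $d(b,b')>\varepsilon$. If we show that $W\lesssim a\varepsilon$ for this pair, then (9) gives

$$
n(b,b')\gtrsim\frac{(R-1)^3}{a\varepsilon^2}.
\tag{12}
$$

**Case $1\le\alpha\le3$, upper bound.** For every $\alpha\ge1$, the quotient $g(u-t)/g(u)$ is nondecreasing in $u$ where $g(u)>0$. Hence $\rho_b\le\rho_{b'}\,g(b)/g(b')$, and

$$
D\ge1-g(b)/g(b').
\tag{13}
$$

If $d(b,b')>\varepsilon$, then $D\ge\varepsilon/R$ and $F+\varepsilon/R\le R-1$. The first bound in (8) is decreasing in $D$. With (11), it gives $n(b,b')\le2R(R-1)^2/\varepsilon^2$.

**Case $1\le\alpha\le3$, lower bound.** Take the pair above. Since $g'\le R$ on $[0,\beta]$, we have $\beta-b'\ge(R-1)/(2R)$. Since $g(u)\le e^u$, it follows that $a\ge a'\gtrsim(R-1)/R$.

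We next show that $a-a'\lesssim\varepsilon/R$. For KL, $a-a'=2\varepsilon/R$ exactly. For $\alpha>1$, we have $q\ge1$ and $g'(\beta)=R/(1+\beta/q)$, so

$$
\beta-b'\ge\Big(1+\frac\beta q\Big)\frac{R-1}{2R}\ge\frac\beta{2q}.
$$

If $\beta\ge2q^2$, then $a=a'=1$. Otherwise $R\lesssim1$, and convexity gives $a-a'\le F'-F=2\varepsilon$.

Thus $W=2a\varepsilon+F(a-a')\lesssim a\varepsilon$. Equations (11) and (12) give the required lower bound.

**Case $\alpha<1$, upper bound.** Put $r=2/(1-\alpha)>\beta$. Then $g(u)=(1-u/r)^{-r}$ and $g'=g^{1+1/r}$. Let $\Lambda=R^{1+1/r}=R^{(3-\alpha)/2}$.

We have $\rho_b=T(\rho_{b'})$, where $T(z)=(z^{-1/r}+t/r)^{-r}$. Its derivative $(1+tz^{1/r}/r)^{-r-1}$ is decreasing, so $T$ is concave. Jensen's inequality gives $D\ge1-T(1)=1-g(-t)$.

On $[-r,0]$, we have $2^{-r-1}\le g'\le1$. Hence

$$
D\gtrsim t,\qquad a\asymp\beta-b,\qquad a-a'\le t.
$$

Also $F+t\le F'\le R-1$. By (8),

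$$
n(b,b')\lesssim(R-1)\Big(\frac{\beta-b'}{t^2}+\frac1t\Big).
$$

Suppose that $d(b,b')>\varepsilon$, and put $z=g(b')\le R$. Then $t\ge\varepsilon z^{-1-1/r}$ and $\beta-b'\le\beta(1-b'/r)=\beta z^{-1/r}$. The expression in parentheses is therefore at most

$$
\beta R\Lambda/\varepsilon^2+\Lambda/\varepsilon\lesssim(R-1)\Lambda/\varepsilon^2.
$$

Here we used $\beta\le(1+r)(R-1)/R$ and $\varepsilon\le R-1$.

**Case $\alpha<1$, lower bound.** For the pair above, $g(b)\ge R/4$, so $g'\asymp\Lambda$ on $[b,\beta]$. Thus $a\asymp\beta-b\asymp(R-1)/\Lambda$ and $a-a'\le t\lesssim\varepsilon/\Lambda$. Again $W\lesssim a\varepsilon$, and (12) gives $n(b,b')\gtrsim\Lambda(R-1)^2/\varepsilon^2$. ∎

## F Proof of Theorem 4.3

Put $\eta=\varepsilon^{1/q}$, $\gamma=\beta-q$ and $y=[-\gamma]_++\eta$. We take $c_\alpha\le1$, so $\eta\le1$. Up to constants, the claimed expression equals

$$
\begin{cases}
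\beta^2\varepsilon^{-2},&\beta\le q/2,\\
\varepsilon^{-2}(1+y^{2q-1})+[\gamma]_+\eta^{-2},&q/2<\beta<2q,\\
\beta^{2+q}\eta^{-2},&\beta\ge2q.
\end{cases}
\tag{14}
$$

For a pair $b<b'$, put $x=\max\{t,b'-\gamma\}$. The distance $d(b,b')$ is $q^{-q}$ times the maximum of $[v]_+^q-[v-t]_+^q$ over $v\in[b'-\gamma,b'+q]$. This function is nondecreasing up to $v=t$ and decreasing afterwards, so its maximum is at $v=x$. Since $qtx^{q-1}\le x^q-(x-t)^q\le tx^{q-1}$,

$$
d(b,b')\asymp tx^{q-1}.
\tag{15}
$$

**Upper bound.** By (13), $D\ge1-(1-t/(q+b'))^q\gtrsim t/(1+b')$. Also $F_0\lesssim b'(1+b')^{q-1}$, $t<b'$, and $a_0\lesssim\min\{\beta,1\}$. Hence (8) gives

$$
n(b,b')\lesssim\min\{\beta,1\}\,\frac{b'(1+b')^{1+q}}{t^2}.
\tag{16}
$$

Suppose that $d(b,b')>\varepsilon$. By (15) and $t\le x$, we have $x\gtrsim\eta$ and $t\gtrsim\varepsilon x^{1-q}\gtrsim\eta$. The definition of $x$ also gives

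$$
x\gtrsim y,\qquad x\le\max\{\beta,q\},\qquad b'\le x+[\gamma]_+.
$$

If $\beta\le q/2$, then $x\ge q/2$ and $t\gtrsim\varepsilon$, so (16) gives the first line of (14). If $\beta\ge2q$, then $t\gtrsim\eta$ gives the third line. In the middle range,

$$
n(b,b')\lesssim\frac{x+[\gamma]_+}{t^2}\lesssim\varepsilon^{-2}x^{2q-1}+[\gamma]_+\eta^{-2}.
$$

Since $y\lesssim x\lesssim1$, we have $x^{2q-1}\lesssim1+y^{2q-1}$. This gives the second line.

**Lower bound.** We first choose a large constant $C_0$ depending on $q$, and then choose $c_\alpha$ small depending on $C_0$.

*The term $\beta^2\varepsilon^{-2}$, for $\beta<2q$.* Take $b=3\beta/4$ and $t=C_0\varepsilon\le\beta/8$. Then $x\asymp1$, so $d(b,b')>\varepsilon$ by (15). Use (9) with atoms $0$ and $\beta$. All arguments of $g$ lie in $[-q/2,2q]$, where $g'\asymp1$. Thus $a,a',F,F'\asymp\beta$ and $W\lesssim\beta t$. We obtain $n(b,b')\gtrsim\beta^2/\varepsilon^2$.

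*The other terms, for $q/2<\beta<2q$.* For any $0<b<b'\le q/4$, use (9) with atoms $0$ and $b'+q/4$. Then $a,a'\asymp1$, $F'\asymp b'$ and $W\lesssim t$. Hence

$$
n(b,b')\gtrsim b'/t^2.
\tag{17}
$$

If $2C_0y\le q/4$, take $b'=2C_0y$ and $t=C_0\varepsilon y^{1-q}\le C_0y$. Then $x\le(2C_0+1)y$. By (15), $d(b,b')\gtrsim C_0(2C_0+1)^{q-1}\varepsilon$, so $d(b,b')>\varepsilon$ for large $C_0$. Equation (17) gives $n(b,b')\gtrsim\varepsilon^{-2}y^{2q-1}$. If $2C_0y>q/4$, then $y\asymp1$, and this term is covered by the preceding construction.

If $\gamma\ge2C_0\eta$, take $b'=\min\{\gamma,q/4\}\asymp\gamma$ and $t=C_0\eta<b'$. Then $x=t$, so $d(b,b')\asymp C_0^q\varepsilon$ exceeds $\varepsilon$. Equation (17) gives $n(b,b')\gtrsim\gamma\eta^{-2}$. If $0<\gamma<2C_0\eta$, then $y=\eta$ and $\gamma\eta^{-2}\lesssim\eta^{-1}=\varepsilon^{-2}y^{2q-1}$, which is already covered.

*The range $\beta\ge2q$.* Take $b'=\beta/2$ and $t=C_0\eta\le q/2$. Again $x=t$ and $d(b,b')>\varepsilon$. With atoms $0$ and $\beta$, we have $a=a'=1$. The quantities $F'$, $a+F$ and $a'+F'$ are all of order $\beta^q$, and $W=F'-F\lesssim t\beta^{q-1}$. Equation (9) gives $n(b,b')\gtrsim\beta^{2+q}\eta^{-2}$. ∎

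## G Proof of Proposition 4.4

Let $P_p=p\delta_0+(1-p)\delta_\beta$, for $0<p<1$. Since $g(b)\to\infty$ as $b\uparrow\varphi'(\infty)$, the equation

$$
pg(b)+(1-p)g(b-\beta)=1
$$

has a unique root $b_p\in(0,\varphi'(\infty))$. By the argument of Appendix A, it gives the solution of (2).

We claim that $g(b_p)\to\infty$ as $p\to0$. Otherwise, along a subsequence, $b_p\le b_0$ for some $b_0<\varphi'(\infty)\le\beta$. The left side of the equation would then have limit superior at most $g(b_0-\beta)<1$, a contradiction.

For any $N$, we can therefore choose arbitrarily small $p,p'$ whose ratios at score zero differ by more than $2\varepsilon$. The total variation distance between the two sample laws is at most $N\max\{p,p'\}$. Every estimator thus has worst-case failure probability at least $1/2$. ∎

## H Proof of Theorem 4.5

**Part (i).** Write $\omega=\omega_{\beta/3}(\varepsilon)$, which is positive by uniform continuity. Choose $u<u'$ in $[-\beta/3,\beta/3]$ with $g(u')-g(u)>\varepsilon$ and $t=u'-u\le2\omega\le\beta/3$. Let

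$$
k=\lfloor\beta/(3t)\rfloor\ge\beta/(6t),\qquad b_j=\beta/3+jt\quad(0\le j\le k).
$$

For $j\ge1$, the score $b_j-u'$ lies in $[0,\beta]$. At this score, $\rho_{b_j}-\rho_{b_{j-1}}=g(u')-g(u)$. Hence $d(b_{j-1},b_j)>\varepsilon$.

The law on $\{0,\beta\}$ with normalizer $b_j$ gives zero a mass $\sin^2\vartheta_j$, with $\vartheta_j\in[0,\pi/2]$ nonincreasing in $j$. Some consecutive pair has $\vartheta_{j-1}-\vartheta_j\le\pi/(2k)$. For that pair,

$$
\Gamma(b_{j-1},b_j)\le\sin^2(\vartheta_{j-1}-\vartheta_j)\le(6\pi\omega/\beta)^2.
$$

Lemma 3.4 proves the claim.

**Part (ii).** If $d(b,b')>\varepsilon$, then $t\ge\omega_\beta(\varepsilon)$. Let $\Lambda$ be a Lipschitz constant of $\varphi'$ on $[1/4,R]$, and let $\varphi'(1/2)\le u\le\beta$.

If $g(u-t)<1/4$, then $g(u)-g(u-t)\ge1/4\ge t/(4\beta)$. Otherwise,

$$
t=\varphi'(g(u))-\varphi'(g(u-t))\le\Lambda\,(g(u)-g(u-t)).
$$

So (3) gives $D\ge c_{\varphi,\beta}\,t$ for some $c_{\varphi,\beta}>0$, and (8) proves the claim.

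**The criterion.** If $\varphi'(\infty)=\infty$ and $g$ is locally Lipschitz, then $\omega_\beta(\varepsilon)\ge c_\beta\varepsilon$ for some $c_\beta>0$. Part (ii) and Theorem 3.3 give $N_\beta^\star=O(\varepsilon^{-2})$.

Conversely, suppose this rate holds for every $\beta$. Proposition 4.4 forces $\varphi'(\infty)=\infty$, and Theorem 3.3 gives $\mathcal N_{3\beta}(\varepsilon)=O(\varepsilon^{-2})$. Since $\omega_\beta(\varepsilon)\to0$ as $\varepsilon\to0$, part (i) applies and yields $\omega_\beta(\varepsilon)\ge c_\beta\varepsilon$ for all small $\varepsilon$.

Take sufficiently close $u<u'$ in $[-\beta,\beta]$ with $g(u')>g(u)$, and put $\varepsilon=(g(u')-g(u))/2$. Then $u'-u\ge c_\beta(g(u')-g(u))/2$. Hence $g$ is Lipschitz on $[-\beta,\beta]$. ∎

## I Proof of Corollary 4.6

If φ agrees with KL on $[0,1]$, then $g(u)=e^u$ for $u\le0$. Hence

$$
\omega_{\beta/3}(\varepsilon)\le-\log(1-\varepsilon)\le2\varepsilon\le\beta/6,
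$$

and Theorem 4.5(i) gives the lower bound.

For the displayed generator, $g(u)=1+u/\beta$ when $u\ge0$, so $R=2$. The function $g$ is 1-Lipschitz, so $d(b,b')>\varepsilon$ implies $\varepsilon<t\le\beta$. On $(-\infty,\beta]$, the slope of $\log g$ is at least $1/(2\beta)$. Therefore $\rho_b\le e^{-t/(2\beta)}\rho_{b'}$, and

$$
D\ge1-e^{-t/(2\beta)}\ge\frac\varepsilon{4\beta}.
$$

By (8), $n(b,b')\le32\beta^2/\varepsilon^2$. ∎
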